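\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cP{\mathcal{P}}
\def\rw{{\rm w}}
\def\rmm{{\rm m}}
\def\rd{{\rm d}}
\def\hG{\widehat{G}}
\def\hr{\widehat{r}}
\def\hu{\widehat{u}}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{A Short Proof of the Functional Equations\\ for Complex Burgers-Type Equations\\ of One-Dimensional Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the complex Burgers-type equations that govern the hydrodynamic limits of Dyson's Brownian motion model, of its chiral version, and of the Bru--Wishart process. For solutions consisting of probability measures with bounded supports, Endo, Katori and Sakuma found functional equations linking the $R$-transform at time $t$ to the initial one. We prove these equations by one short argument. In suitable variables, the three partial differential equations give the same system $Du=-u^2$, $Dr=u(r+\lambda)$, whose two first integrals can be seen by inspection. These integrals carry the identity defining the $R$-transform from time $0$ to time $t$. No characteristic curve is computed, and no transfer between the chiral and the Bru--Wishart cases is needed. For initial measures other than $\delta_0$, the functional equations for the $S$-transforms follow from the same identity.
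\end{abstract}

\section{Introduction and results}

\subsection{Complex Burgers-type equations and transforms of measures}

Dynamical random matrix theory and free probability theory meet in the hydrodynamic limits of stochastic log-gases. The first describes these limits by nonlinear partial differential equations (PDEs) for Cauchy transforms, and the second supplies the transforms in which the solutions are simple.

Write $\R_+:=[0,\infty)$ and $\C^+:=\{z\in\C\colon \operatorname{Im}z>0\}$. For $S\subset\R$, let $\cP^0(S)$ denote the set of probability measures on $S$ with bounded support. The \textit{Cauchy transform}
\[
G_\mu(z):=\int_\R\frac{\mu({\rm d}x)}{z-x}
\]
of $\mu\in\cP^0(\R)$ is holomorphic on $\C^+$ and near $\infty$, where $G_\mu(z)=1/z+O(z^{-2})$. It therefore maps a neighborhood of $\infty$ bijectively onto a neighborhood of $0$. The \textit{$R$-transform} $R_\mu(z)=\sum_{n\geq1}\kappa_n(\mu)z^n$ is the holomorphic function near $0$ defined by
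\begin{equation}
zG_\mu(z)-1=R_\mu(G_\mu(z)),\qquad |z|\ \text{large}.
\label{eqn:R}
\end{equation}
Its coefficients are the \textit{free cumulants}; $\kappa_1$ is the mean and $\kappa_2$ the variance. It determines $\mu$, and the \textit{free additive convolution} is characterized by $R_{\mu\boxplus\nu}=R_\mu+R_\nu$ \cite{NS06,Voi86}.

Fix $\lambda\in\R_+$. The hydrodynamic limits $(\rw_t)_{t\geq0}$ of Dyson's Brownian motion model, $(\rw_{\lambda,t})_{t\geq0}$ of its chiral version, and $(\rmm_{\lambda,t})_{t\geq0}$ of the Bru--Wishart process are solutions of
\begin{gather}
\frac{\partial G}{\partial t}+G\frac{\partial G}{\partial z}=0,
\label{eqn:B}\\
\frac{\partial G}{\partial t}+\bigg(G-\frac{1-\lambda}{2z}\bigg)\frac{\partial G}{\partial z}+\frac{1-\lambda}{2z^2}G=0,
\label{eqn:C}\\
\frac{\partial G}{\partial t}+\big\{2zG-(1-\lambda)\big\}\frac{\partial G}{\partial z}+G^2=0,
\label{eqn:W}
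\end{gather}
respectively \cite{BNW13,CDG01,RS93}. By a \textit{solution} we mean a family $(\mu_t)_{t\geq0}$ in $\cP^0(\R)$ such that, for each $z\in\C^+$, the function $G=G_{\mu_t}(z)$ is continuous for $t\geq0$, and is differentiable and satisfies the PDE for $t>0$. The supports are not assumed to be bounded uniformly in $t$. Equation \eqref{eqn:B} is the case $\lambda=1$ of \eqref{eqn:C}.

As in the paper of Endo, Katori and Sakuma \cite{EKS22}, whose notation we keep, the processes are taken as given and the problem is to determine their transforms. Below, $(\rw_t)_{t\geq0}$, $(\rw_{\lambda,t})_{t\geq0}$ and $(\rmm_{\lambda,t})_{t\geq0}$ stand for arbitrary solutions of \eqref{eqn:B}, \eqref{eqn:C} and \eqref{eqn:W}. A superscript $0$ marks the \textit{fundamental solutions}, which start from $\delta_0$. Thus $\rw_t^0$ is a semicircle law, $\rmm^0_{\lambda,t}$ is a Marcenko--Pastur law, and $\rw^0_{\lambda,t}$ is the symmetrized square root of the latter.

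\subsection{Results for the $R$-transforms}

Our purpose is to give a simpler proof of the following theorem, which is \cite[Theorem~1.1]{EKS22}.

\begin{Theorem}\label{thm:main}
Let $\lambda\in\R_+$ and $t\geq0$. For solutions in the above sense, the following hold for $z$ near $0$, with principal square roots.
\begin{enumerate}
\item[$(i)$] For $\rw_0\in\cP^0(\R)$,
\[
R_{\rw_t}(z)=R_{\rw_0}(z)+R_{\rw_t^0}(z),\qquad R_{\rw_t^0}(z)=tz^2.
\]
Equivalently, $\rw_t=\rw_0\boxplus\rw_t^0$.

\item[$(ii)$] For $\rmm_{\lambda,0}\in\cP^0(\R_+)$,
\[
R_{\rmm_{\lambda,t}}(z)=\frac{1}{1-tz}R_{\rmm_{\lambda,0}}\bigg(\frac{z}{1-tz}\bigg)+R_{\rmm^0_{\lambda,t}}(z),
\qquad R_{\rmm^0_{\lambda,t}}(z)=\frac{\lambda tz}{1-tz}.
\]

\item[$(iii)$] For symmetric $\rw_{\lambda,0}\in\cP^0(\R)$, the functions $R=R_{\rw_{\lambda,t}}(z)$ and $R^0=R_{\rw^0_{\lambda,t}}(z)$ satisfy
\begin{align*}
R+\frac{(1-\lambda)tz^2}{R+1}
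={}&R^0+\frac{(1-\lambda)tz^2}{R^0+1}\\
&+R_{\rw_{\lambda,0}}\Bigg(z\sqrt{1-(1-\lambda)\bigg\{\frac{1}{R+1}-\frac{1}{R+1-tz^2}\bigg\}}\,\Bigg),
\end{align*}
and $R^0=\big\{{-}1+tz^2+\sqrt{1+2(2\lambda-1)tz^2+t^2z^4}\big\}/2$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:earlier}
Assertion $(i)$ is classical \cite{Voi86}, and the substance of the theorem lies in $(ii)$ and $(iii)$. The proof in \cite{EKS22} has three stages. First, the characteristic system is integrated and the starting point of each curve is solved for, which gives a functional equation for the Cauchy transform. (Forrester and Grela \cite{FG16} had used this method to recover an equation of Dozier and Silverstein \cite{DS07}.) Second, that equation is inverted. Third, $(iii)$ is deduced from $(ii)$ through a lemma on how the transforms behave under the push-forward by $x\mapsto x^2$.

Another route is to derive a PDE for the $R$-transform by implicit differentiation and then to solve it. Voit and Woerner \cite{VW22} use such PDEs for \eqref{eqn:B} and \eqref{eqn:W}, where they are linear. For \eqref{eqn:C} the PDE, listed in \cite[Section~1.1]{EKS22}, remains nonlinear. For $\lambda\geq1$ there is also a description by rectangular free convolution \cite{BG09,Kah20}, which rests on limit theorems for random matrices.
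\end{Remark}

\begin{Remark}\label{rem:method}
We replace the three stages by one step: each of the two quantities $zG-1$ and $G$ in the definition \eqref{eqn:R} is extended to a first integral, and so the definition at time $0$ becomes the theorem at time $t$. The extension comes from the system \eqref{eqn:system}, which is common to the three PDEs and in which $z$ does not appear. The $R$-transform at time $t$ is never differentiated, and the only analytic tool is Cauchy's estimate. The argument also specifies the domains on which the computations are valid.

The use of first integrals is the classical counterpart of the method of characteristics \cite{CH62}, and the two integrals used here are implicit in the curves computed in \cite{EKS22,FG16}; see in particular equation~(3.22) in the arXiv version of \cite{FG16}. Lemma~\ref{thm:unique} is a form of the standard uniqueness argument of Cauchy--Kovalevskaya theory. What we add is the common system and its direct application to \eqref{eqn:R}.
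\end{Remark}

\subsection{Results for the $S$-transforms}

Let $\mu\in\cP^0(\R)$, $\mu\neq\delta_0$, and let $\chi_\mu$ be the local inverse at $0$ of the moment generating function $\Psi_\mu(z):=G_\mu(1/z)/z-1$. The \textit{$S$-transform} is
\[
S_\mu(z):=\frac{1+z}{z}\chi_\mu(z).
\]
It is holomorphic near $0$ if $\kappa_1(\mu)\neq0$. Otherwise it has two branches on a small disc slit along $\R_+$, with $S_\mu(z)\sim\kappa_2(\mu)^{-1/2}/\sqrt z$ \cite{RS07}. We then use the same branch of $\sqrt z$ for all measures. For example, $\rd:=(\delta_{-1}+\delta_1)/2$ has $S_\rd(z)=\sqrt{(1+z)/z}$. The push-forward of $\mu$ by $x\mapsto x^2$ is written $\mu^{(2)}$.

Our argument also yields the second theorem of \cite{EKS22}. We state it with the explicit expressions
\[
S_{\rw_t^0}(z)^2=\frac1{tz},\qquad S_{\rmm^0_{\lambda,t}}(z)=\frac{1}{t(z+\lambda)},\qquad S_{\rw^0_{\lambda,t}}(z)^2=\frac{1+z}{tz(z+\lambda)}
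\]
inserted, so that it makes sense also when $\lambda t=0$.

\begin{Theorem}\label{thm:main2}
Let $\lambda\in\R_+$ and $t\geq0$, and let the initial measures be as in Theorem~$\ref{thm:main}$ and different from $\delta_0$. The following hold for small $z<0$, and hence persist under analytic continuation.
\begin{enumerate}
\item[$(i)$] If $\rmm_{\lambda,0}=\rw_{\lambda,0}^{(2)}$, then $S_{\rw_{\lambda,t}}(z)=S_\rd(z)\sqrt{S_{\rmm_{\lambda,t}}(z)}$.

\item[$(ii)$] With $S=S_{\rw_t}(z)$,
\[
\frac{S}{1-tzS^2}=S_{\rw_0}\big(z\{1-tzS^2\}\big).
\]

\item[$(iii)$] With $S=S_{\rmm_{\lambda,t}}(z)$,
\[
\frac{S}{(1-tzS)\{1-t(z+\lambda)S\}}=S_{\rmm_{\lambda,0}}\big(z\{1-t(z+\lambda)S\}\big).
\]

\item[$(iv)$] With $S=S_{\rw_{\lambda,t}}(z)$ and $q=tz(z+\lambda)S^2/(1+z)$,
\[
\sqrt{\frac{1+z-zq}{1+z-tz^2S^2}}\;\frac{S}{1-q}=S_{\rw_{\lambda,0}}\big(z(1-q)\big).
\]
\end{enumerate}
\end{Theorem}

Section~\ref{sec:pre} contains a uniqueness lemma. In Section~\ref{sec:integrals} we find the first integrals and prove one identity covering all three PDEs. The two theorems are read off from it in Section~\ref{sec:proofs}, and Section~\ref{sec:remarks} relates it to other descriptions of the processes.

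\section{Preliminaries}\label{sec:pre}

For $a>0$, consider the cone $\Gamma_a:=\{z\in\C\colon\operatorname{Im}z>a+|\operatorname{Re}z|\}$.

\begin{Lemma}\label{thm:unique}
Let $f$ and $v$ be bounded functions on $[0,T]\times\Gamma_L$, with $f$ holomorphic in $z$, continuous in $t$, and differentiable for $t>0$. If
\[
\frac{\partial f}{\partial t}+v\frac{\partial f}{\partial z}=0\quad(t>0),\qquad f(0,\cdot)=0,
\]
then $f\big(t,\sqrt{-1}\,y\big)=O(y^{-n})$ as $y\to\infty$, for every $n\in\N$ and $t\in[0,T]$.
\end{Lemma}

\begin{proof}
For $a\geq L$, let $M(a)$ be the supremum of $|f|$ on $[0,T]\times\Gamma_a$. A disc of radius $a/2$ centered in $\Gamma_{2a}$ lies in $\Gamma_a$, so Cauchy's estimate gives $|\partial f/\partial z|\leq2M(a)/a$ on $\Gamma_{2a}$. By the equation and the mean value inequality in $t$,
\[
M(2a)\leq\frac{2T\sup|v|}{a}\,M(a).
\]
Since $M$ is bounded, induction on $n$ gives $M(a)=O(a^{-n})$ for every $n$.
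\end{proof}

\section{First integrals of complex Burgers-type equations}\label{sec:integrals}

Let $(\mu_t)_{t\geq0}$ be a solution of \eqref{eqn:W} or of \eqref{eqn:C}. No symmetry is assumed, so \eqref{eqn:B} is included. Put $G=G_{\mu_t}(z)$, let $v$ be the coefficient of $\partial G/\partial z$ in the PDE, and define
\[
D:=\frac{\partial}{\partial t}+v\frac{\partial}{\partial z},\qquad
r:=zG-1,\qquad
u:=\begin{cases}G&\text{for \eqref{eqn:W}},\\ G/z&\text{for \eqref{eqn:C}}.\end{cases}
\]
The operator $D$ obeys the product and chain rules, with $Dt=1$ and $Dz=v$. In both cases
\begin{equation}
Du=-u^2,\qquad Dr=u(r+\lambda).
\label{eqn:system}
\end{equation}
Indeed, \eqref{eqn:W} says that $DG=-G^2$, and then $Dr=(v-zG)G=u(r+\lambda)$. Equation \eqref{eqn:C} says that $DG=(v-G)u$, and then $Du=(DG-vu)/z=-u^2$ and $Dr=(2v-G)G=u(r+\lambda)$.

Since $\operatorname{Im}G<0$ on $\C^+$, we may divide by $u$. By \eqref{eqn:system},
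\[
D\bigg(\frac1u-t\bigg)=0,\qquad D\big(u(r+\lambda)\big)=0.
\]
Taking the reciprocal of the first quantity and the product of the two, we see that $D$ annihilates
\begin{equation}
\hu:=\frac{u}{1-tu},\qquad \hr:=(1-tu)(r+\lambda)-\lambda=r-tu(r+\lambda).
\label{eqn:hat}
\end{equation}
These reduce to $u$ and $r$ at $t=0$. Now $G=u$ for \eqref{eqn:W}, and $G^2=u(1+r)$ for \eqref{eqn:C}. We build $\hG$ from $\hu$ and $\hr$ in the same way:
\begin{equation}
\hG:=\frac{G}{1-tG}\quad\text{for \eqref{eqn:W}},\qquad
\hG:=G\sqrt{1+\frac{(1-\lambda)t}{z(z-tG)}}\quad\text{for \eqref{eqn:C}}.
\label{eqn:hatG}
\end{equation}
In the first case $\hG=\hu$. In the second $\hG^2=\hu(1+\hr)$, because $\hu=G/(z-tG)$ and $1+\hr=G\{z-tG+(1-\lambda)t/z\}$.

\begin{Proposition}\label{thm:key}
For every $t\geq0$ and all $z$ near $\infty$,
\begin{equation}
\hr=R_{\mu_0}\big(\hG\big).
\label{eqn:key}
\end{equation}
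\end{Proposition}

\begin{proof}
Fix $T>0$. The bound $|G|\leq1/\operatorname{Im}z$ gives $|G|\leq1/L$ and $|zG|\leq2$ on $[0,T]\times\Gamma_L$. So $v$ and $\hr$ are bounded there, and $\hG/G\to1$ uniformly as $L\to\infty$. For large $L$, therefore, $\hG$ is holomorphic in $z$, nonzero and uniformly small, and
\[
f:=\hr-R_{\mu_0}\big(\hG\big)
\]
is well defined and bounded. From $D\hu=D\hr=0$ and $\hG\neq0$ we get $D\hG=0$, and hence $Df=0$. Also $f(0,\cdot)=0$ by \eqref{eqn:R}, if $L$ is large. By Lemma~\ref{thm:unique}, $f(t,\cdot)$ decays faster than any power of $1/z$ along the imaginary axis. But $\mu_t$ has bounded support, so $\hr$ and $\hG$ are holomorphic at $\infty$ and vanish there. Thus $f(t,\cdot)$ is a convergent power series in $1/z$ near $\infty$, and all its coefficients are zero.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

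Fix $t$ and write \eqref{eqn:key} in the variable $\zeta=G$, which ranges over a neighborhood of $0$. By \eqref{eqn:R}, we have $r=R_{\mu_t}(\zeta)$ and $1/z=\zeta/(r+1)$.

For \eqref{eqn:W}, the identity \eqref{eqn:key} reads
\begin{equation}
(1-t\zeta)r-\lambda t\zeta=R_{\mu_0}\bigg(\frac{\zeta}{1-t\zeta}\bigg).
\label{eqn:RW}
\end{equation}
For \eqref{eqn:C}, we have $u=\zeta^2/(r+1)$ and
\[
\frac{t}{z(z-tG)}=\frac{t\zeta^2}{(r+1)(r+1-t\zeta^2)}=\frac{1}{r+1-t\zeta^2}-\frac1{r+1},
\]
so it reads
\begin{equation}
r+\frac{(1-\lambda)t\zeta^2}{r+1}-t\zeta^2
=R_{\mu_0}\Bigg(\zeta\sqrt{1-(1-\lambda)\bigg\{\frac1{r+1}-\frac1{r+1-t\zeta^2}\bigg\}}\,\Bigg).
\label{eqn:RC}
\end{equation}
For the fundamental solutions the right-hand sides vanish, since $R_{\delta_0}=0$.

$(i)$ With $\lambda=1$, equation \eqref{eqn:RC} is $r-t\zeta^2=R_{\mu_0}(\zeta)$.

$(ii)$ Divide \eqref{eqn:RW} by $1-t\zeta$.

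$(iii)$ For the fundamental solution, \eqref{eqn:RC} gives
\[
t\zeta^2=R^0+\frac{(1-\lambda)t\zeta^2}{R^0+1}.
\]
Substituting this for the last term on the left of \eqref{eqn:RC} gives the functional equation. The same relation is the quadratic equation $(R^0)^2+(1-t\zeta^2)R^0-\lambda t\zeta^2=0$, whose root vanishing at $\zeta=0$ is the stated one. \qed

\subsection{Proof of Theorem \ref{thm:main2}}

Since $r=\Psi_{\mu_t}(1/z)$ and $G=(1+r)/z$, the relation $r=R_{\mu_t}(G)$ is inverted by $G=rS_{\mu_t}(r)$. In the same way, \eqref{eqn:key} is inverted by
\begin{equation}
\hG/\hr=S_{\mu_0}(\hr).
\label{eqn:keyS}
\end{equation}
We check that these transforms exist and that their branches agree. For \eqref{eqn:W}, equation \eqref{eqn:RW} gives $\kappa_1(\mu_t)=\kappa_1(\mu_0)+\lambda t>0$, so there is only one branch. For \eqref{eqn:C}, equation \eqref{eqn:RC} gives $\kappa_1(\mu_t)=\kappa_1(\mu_0)$ and $\kappa_2(\mu_t)=\kappa_2(\mu_0)+\lambda t$, so $\mu_t\neq\delta_0$. If the mean vanishes, then $\hr/r\to\kappa_2(\mu_0)/\kappa_2(\mu_t)>0$ and $\hG/G\to1$ as $z\to\infty$. Thus $S_{\mu_0}(\hr)/S_{\mu_t}(r)$ has a positive limit, and the branches agree.

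Now take a small $r<0$ as the variable, and put $z=1/\chi_{\mu_t}(r)$ and $S=S_{\mu_t}(r)$.

$(iii)$ Here $u=rS$, so $\hr=r\{1-t(r+\lambda)S\}$ and $\hG=rS/(1-trS)$. Insert these into \eqref{eqn:keyS}.

$(ii)$, $(iv)$ Here $u=r^2S^2/(1+r)$. With $q=tr(r+\lambda)S^2/(1+r)$ we get
\[
\hr=r(1-q),\qquad
\bigg(\frac{\hG}{G}\bigg)^2=\frac{1+\hr}{(1+r)(1-tu)}=\frac{1+r-rq}{1+r-tr^2S^2}.
\]
As $\hG/G$ is close to $1$, \eqref{eqn:keyS} becomes $(iv)$. If $\lambda=1$, then $q=trS^2$ and $\hG=G$, which gives $(ii)$.

$(i)$ At $\zeta=0$, the difference of the two sides of \eqref{eqn:RC} equals $r$. By the implicit function theorem, \eqref{eqn:RC} has just one holomorphic solution $r(\zeta)$ with $r(0)=0$. Since $R_{\rw_{\lambda,0}}$ is even, $r(-\zeta)$ is also such a solution. Hence $R_{\rw_{\lambda,t}}$ is even and $\rw_{\lambda,t}$ is symmetric.

It follows that $u=G_{\nu_t}(z^2)$, where $\nu_t:=\rw_{\lambda,t}^{(2)}$. Because $D(z^2)=2z^2u-(1-\lambda)$, the equation $Du=-u^2$ says that $(\nu_t)_{t\geq0}$ solves \eqref{eqn:W}. So $\nu_t=\rmm_{\lambda,t}$ by Theorem~\ref{thm:main}$(ii)$. Finally, $\Psi_{\rw_{\lambda,t}}(x)=\Psi_{\nu_t}(x^2)$ gives $\chi_{\rw_{\lambda,t}}^2=\chi_{\rmm_{\lambda,t}}$. This is $S_{\rw_{\lambda,t}}^2=S_\rd^2\,S_{\rmm_{\lambda,t}}$, and our choice of branches fixes the sign. \qed

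\section{Concluding remarks}\label{sec:remarks}

We close with two further readings of Proposition~\ref{thm:key}.

\medskip
$1.$ By \eqref{eqn:R}, the identity \eqref{eqn:key} is equivalent to
\[
\hG=G_{\mu_0}(\widehat z\,),\qquad \widehat z:=\frac{1+\hr}{\hG}.
\]
For \eqref{eqn:B} one finds $\widehat z=z-tG$, and for \eqref{eqn:W} one finds $\widehat z=(1-tG)\{(1-\lambda)t+(1-tG)z\}$. So the functional equations for the Cauchy transforms \cite{EKS22,FG16}, on which the original proof is built, come out here as consequences, for $z$ near $\infty$.

\medskip
$2.$ The first integral $h:=u(r+\lambda)$ has a meaning in rectangular free probability. Let $\lambda\geq1$, and let $\mu_t=\rw_{\lambda,t}$ start from a symmetric measure. In our variables, the rectangular $R$-transform with ratio $1/\lambda$ of Benaych-Georges \cite{BG09} is defined by $C_{\mu_t}(h/\lambda)=r$, and the rectangular free convolution $\boxplus_{1/\lambda}$ is characterized by the additivity of $C$. At time $0$ and at the point $\widehat z$, the variables $r$ and $u$ take the values $\hr$ and $\hu$. By \eqref{eqn:hat}, $\hu(\hr+\lambda)=h$ and $r=\hr+th$. Hence $C_{\mu_t}(y)=C_{\mu_0}(y)+\lambda ty$ for $y$ near $0$, that is,
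\[
\rw_{\lambda,t}=\rw_{\lambda,0}\boxplus_{1/\lambda}\rw^0_{\lambda,t}.
\]
Kahn \cite{Kah20} obtained this decomposition from the matrix model. The computation above connects it directly with Theorem~\ref{thm:main}, a point that was left for future study in \cite{EKS22}.

\begin{thebibliography}{99}

\bibitem{BG09}
Benaych-Georges F., Rectangular random matrices, related convolution, \textit{Probab. Theory Related Fields} \textbf{144} (2009), 471--515, arXiv:math/0507336.

\bibitem{BNW13}
Blaizot J.-P., Nowak M.A., Warcho{\l} P., Universal shocks in the Wishart random-matrix ensemble, \textit{Phys. Rev.~E} \textbf{87} (2013), 052134, arXiv:1211.0029.

\bibitem{CDG01}
Cabanal Duvillard T., Guionnet A., Large deviations upper bounds for the laws of matrix-valued processes and non-commutative entropies, \textit{Ann. Probab.} \textbf{29} (2001), 1205--1261.

\bibitem{CH62}
Courant R., Hilbert D., Methods of mathematical physics, Vol.~II, Interscience, New York, 1962.

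\bibitem{DS07}
Dozier R.B., Silverstein J.W., On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, \textit{J.~Multivariate Anal.} \textbf{98} (2007), 678--694.

\bibitem{EKS22}
Endo T., Katori M., Sakuma N., Functional equations solving initial-value problems of complex Burgers-type equations for one-dimensional log-gases, \textit{SIGMA} \textbf{18} (2022), 049, 22~pages, arXiv:2106.00442.

\bibitem{FG16}
Forrester P.J., Grela J., Hydrodynamical spectral evolution for random matrices, \textit{J.~Phys.~A} \textbf{49} (2016), 085203, arXiv:1507.07274.

\bibitem{Kah20}
Kahn E., Wishart processes: mean-field limit, long time behavior, and free probability, arXiv:2009.09874.

\bibitem{NS06}
Nica A., Speicher R., Lectures on the combinatorics of free probability, Cambridge University Press, Cambridge, 2006.

\bibitem{RS07}
Raj Rao N., Speicher R., Multiplication of free random variables and the $S$-transform: the case of vanishing mean, \textit{Electron. Commun. Probab.} \textbf{12} (2007), 248--258.

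\bibitem{RS93}
Rogers L.C.G., Shi Z., Interacting Brownian particles and the Wigner law, \textit{Probab. Theory Related Fields} \textbf{95} (1993), 555--570.

\bibitem{Voi86}
Voiculescu D., Addition of certain non-commuting random variables, \textit{J.~Funct. Anal.} \textbf{66} (1986), 323--346.

\bibitem{VW22}
Voit M., Woerner J.H.C., Limit theorems for Bessel and Dunkl processes of large dimensions and free convolutions, \textit{Stochastic Process. Appl.} \textbf{143} (2022), 207--253, arXiv:2009.13928.

\end{thebibliography}

\end{document}
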